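\documentclass[onecolumn,prl,amsmath,amssymb]{revtex4}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Modularity of Random Graphs near the Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the modularity $M$ of an Erd\H{o}s-R\'enyi graph with $S$ nodes
and mean degree $1+\eps$, where $\eps\to0$. At the percolation threshold
we prove that $S^{3/4}(1-M)$ converges in probability to a constant
between $7.17$ and $7.51$. The order $S^{-3/4}$ persists in a window of
width $S^{-1/4}$. Below the window $1-M\sim4/(|\eps|S)$, and above it
$1-M\sim\frac43\eps^3$. This closes the gap between the known
supercritical bounds, of orders $\eps^3/\ln(1/\eps)$ and $\eps^2$. For
$\eps\ge S^{-1/4}\ln S$ we also find the next term: the factor that
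multiplies $\frac43\eps^3$ is $1-(1+o(1))/\log_2(1/\eps)$. It comes from
a construction that divides any large cubic graph into small modules, and
from a matching lower bound for random cubic graphs.
\end{abstract}


\maketitle

Modularity is the most widely used measure of community structure in
networks \cite{ng}. To interpret it, one needs to know its value in
networks that have no planted communities. Guimer\`a, Sales-Pardo, and
Amaral \cite{gsa} discovered that this value is large in sparse
Erd\H{o}s-R\'enyi (ER) graphs. For $S$ nodes and linking probability $p$
they proposed the formula $(1-2/\sqrt S)(2/pS)^{2/3}$. The second factor
describes large mean degrees. The first comes from treating the graph at
the percolation point, which they place at $pS=2$, as a tree that can be
cut as efficiently as a chain.

The second factor has since been corrected: the modularity $M$ decays as
$(pS)^{-1/2}$ \cite{rb,ms,rs,survey}. Less is known about the first.
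McDiarmid and Skerman \cite{ms} proved that $M$ departs from $1$ at
$pS=1$, where the giant component appears. Write $pS=1+\eps$. For small
fixed $\eps>0$, they showed that with high probability
\begin{equation}
\mathrm{const}\cdot\frac{\eps^3}{\ln(1/\eps)}<1-M<16\eps^2,
\label{e-known}
\end{equation}
and they left the gap open. They also found the order of $1-M$ for
$\eps\le-(\ln S)^{1/2}S^{-1/4}$. There, all components lie below the
resolution limit \cite{fb} and are the optimal modules, a property that
fails slightly closer to the threshold \cite{thesis}. Upper bounds on
$1-M$ can also be obtained by cutting a spanning tree into pieces
\cite{treelike,ppr}, and applied to the giant component this idea already
gives the order $\eps^3$ for fixed $\eps$. Lichev and Mitsche \cite{lm}
improved on such tree partitions in random graphs with given degrees, by
growing a module through short paths.

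In this Letter, we find how close to $1$ the modularity can be when
$\eps\to0$. At the threshold the deficit $1-M$ has order $S^{-3/4}$, not
$S^{-1/2}$. The window of this behavior has width $S^{-1/4}$, and is thus
wider than the percolation window $S^{-1/3}$. Above it, we prove that no
partition beats the tree partitions to leading order. For
$\eps\ge S^{-1/4}\ln S$ we determine asymptotically how much can be gained
by keeping cycles inside modules.

\bigskip

For a partition of a network with $L$ links, let $c$ be the number of
links that are cut, and let $d_A$ be the sum of the degrees in module $A$.
The modularity $\mathcal M$ of the partition \cite{ng} is given by
\begin{equation}
1-\mathcal M=\frac cL+\sum_A\left(\frac{d_A}{2L}\right)^2,
\end{equation}
and $M=\max\mathcal M$. Splitting a module into its connected parts never
lowers $\mathcal M$. Optimal modules are in fact connected, apart from
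isolated nodes.

To state the result we need one function. Take a uniformly random tree
$B_m$ with $m$ labeled leaves and all other nodes of degree three. Cutting
$c$ links leaves pieces that hold fractions $q_0,\dots,q_c$ of the leaves.
Minimizing over all sets of links, define
\begin{equation}
\psi_m(y)=\E\min\Big[c+2y^2\sum_iq_i^2\Big],\qquad
\psi=\lim_{m\to\infty}\psi_m,\qquad
\Phi(\lambda)=\sqrt{\frac2\pi}\int_0^\infty
\frac{\psi(y)}{y^{5/2}}\,\ee^{-\lambda^2y/2}\,dy .
\label{e-phi}
\end{equation}
We show below that the limit exists and that the integral is finite.
Throughout, ``whp'' means with probability tending to one, a random $o(1)$
tends to zero in probability, and $O_p$ denotes a bound in probability.

\medskip
\noindent{\bf Theorem 1.} {\it Consider an ER graph with $pS=1+\eps$,
where $\eps\to0$ as $S\to\infty$, and let $\lambda=\eps S^{1/4}$.

(a) If $\lambda\to-\infty$, then $1-M=(4+o(1))/(|\eps|S)$.

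(b) If $\lambda\to\lambda_0\in\mathbb R$ and
$\lambda_+=\max(\lambda_0,0)$, then
\begin{equation}
8\sqrt2\,\lambda_+-o(1)\;\le\;
S^{3/4}(1-M)-\Phi(\lambda_0)-\tfrac43\lambda_+^3
\;\le\;12\lambda_++o(1).
\label{e-window}
\end{equation}
In particular, $S^{3/4}(1-M)\to\Phi(\lambda_0)$ in probability if
$\lambda_0\le0$. Moreover, $7.17<\Phi(0)<7.51$.

(c) If $\lambda\to+\infty$, then $1-M=(\frac43+o(1))\eps^3$. If in
addition $\lambda\ge\ln S$, then
\begin{equation}
1-M=\frac43\,\eps^3\left[1-\frac{1+o(1)}{\log_2(1/\eps)}\right].
\label{e-super}
\end{equation}
In this last case, every optimal partition divides the giant component
into an effective number of modules
$r^*=(\sum_Ad_A)^2/\sum_Ad_A^2=\eps^{-1+o(1)}$, where the sums run over
the modules of that component.}
\medskip

The logarithmic term comes from a result on cubic graphs, in which we
allow loops and multiple links. A random cubic graph on $N$ nodes ($N$
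even) is a uniform pairing of $3N$ half-links. Define the {\it excess}
$x(W)$ of a graph $W$ as the number of links minus the number of nodes,
summed over the components that are not trees.

\medskip
\noindent{\bf Theorem 2.} {\it Let $N\to\infty$ and $\alpha\to0$, and put
$\ell_\alpha=\log_2(1/\alpha)$.

(a) If $\alpha N/\ell_\alpha^2\to\infty$, every cubic graph on $N$ nodes
can be partitioned into sets of at most $\alpha N$ nodes by cutting at
most $\frac N2[1-(1-o(1))/\ell_\alpha]$ links.

(b) In a random cubic graph, whp every subgraph $W$ whose components have
at most $\alpha N$ nodes satisfies $x(W)\le(1+o(1))N/(2\ell_\alpha)$.
Hence every partition into such sets cuts at least
$\frac N2[1-(1+o(1))/\ell_\alpha]$ links.}
\medskip

We use the following elementary facts. Deleting a link lowers $x$ by $0$
or $1$. Pruning all tree parts, which leaves the {\it core}, does not
change $x$. Neither does suppressing the nodes of degree two in the core
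and discarding isolated cycles, which leaves the {\it kernel}. If $W$ is
the graph of within-module links of a partition of $G$, and $W$ has $r_0$
tree components, then
\begin{equation}
c=(\text{links of }G)-(\text{nodes of }G)-x(W)+r_0 .
\label{e-euler}
\end{equation}
A {\it pendant tree} is an induced tree joined to the rest of the graph by
one link. If all degrees are at most three, a minimal pendant tree with at
least $\tau\ge1$ nodes has fewer than $2\tau$ nodes, for integer $\tau$.

In the ER graph, whp $L=\frac S2[1+O(|\eps|+S^{-1/3})]$. Therefore,
uniformly over partitions,
\begin{equation}
1-\mathcal M=\frac{2\HH}{S}\,[1+O(|\eps|+S^{-1/3})],\qquad
\HH=c+\frac1{2S}\sum_Ad_A^2 .
\label{e-energy}
\end{equation}
It suffices to estimate the minimum $\HH^*$ of the energy $\HH$, which is
a sum over components. We first prove Theorem 2 and then treat the three
regimes of Theorem 1.

\bigskip

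{\it Cubic graphs---} We begin by finding one small module with many
cycles. Let $e(A)$ be the number of links inside $A$. Fix an integer
$w\ge2$, take an integer $h\ge4w$ so large that $b=2^{h-2w}\ge64hw$, and
put $\gamma=(w-1)/(2hw)$.

\medskip
\noindent{\bf Lemma 1.} {\it Every cubic graph on $N>0$ nodes has a
nonempty set $A$ with $e(A)\ge(1+\gamma)|A|$ and $|A|\le a$, where
$a=4hw+128h^2w^2N/b^2$.}
\medskip

{\it Proof.} We may assume that no set of at most $2hw$ nodes qualifies.
In particular,
\begin{equation}
e(A)\le|A|\quad\text{whenever }|A|\le2h .
\label{e-sparse}
\end{equation}
Two nodes with loops are then at distance more than two, so at least $N/2$
nodes have no loop. Let $v$ be such a node, and grow a breadth-first tree
of depth $h$ from it. Call a link {\it spare} if it is outside the tree
and has an end at depth less than $h$. If there were $w$ spare links, the
tree paths from $v$ to their ends would form a set with $|A|\le2hw$ and
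$e(A)-|A|\ge w-1\ge\gamma|A|$. So there are at most $2w-2$ spare
half-links.

Each half-link at $v$ starts a branch of the tree, which is empty if the
half-link is spare. Suppose that a branch has $n_i$ nodes at depth $i$,
and that they carry $y_i$ spare half-links. Then $n_{i+1}=2n_i-y_i$ for
$1\le i<h$. If the branch reaches depth $h$, then $n_{i+1}\ge1$ gives
$2n_i\le2^{y_i}n_{i+1}$, and hence $n_h\ge b$. If it dies earlier with
$m\ge0$ nodes, it has $m+1$ spare half-links, so $m<2w$. As $v$ has no
loop, two dead branches would meet two different spare links. The tree
paths to their ends would form a set of at most $8w$ nodes that violates
Eq.~(\ref{e-sparse}). Thus $v$ has two branches with at least $b$ nodes
each. In particular, $N\ge2b$.

Let $t=\lceil32hwN/b^2\rceil$, so that $tb\le N$. Draw two independent
lists of $t$ independent uniform nodes, and let $T$ be the set of all
nodes drawn. With probability at least $(tb/2N)^2$, the first list meets
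one large branch of $v$ and the second list meets the other. In that case
$v$ lies on a path of length at most $2h$ with both ends in $T$. For some
choice of $T$, such paths therefore cover at least
$t^2b^2/(8N)\ge4hwt$ nodes.

Start with $A=T$ and, $2wt$ times, add the nodes of one such path that is
not yet contained in $A$. This is possible because each step adds at most
$2h-1$ nodes, so that $|A|\le2t+2wt(2h-1)<4hwt\le a$ throughout. Each step
raises $e(A)-|A|$ by at least one. At the end,
$e(A)-|A|\ge2(w-1)t\ge\gamma|A|$. \hfill$\square$
\medskip

To prove Theorem 2(a), we repeatedly remove a module and pass to the
kernel of what remains, as in the classical argument for packing cycles
\cite{ep}. Fix an integer $\tau\ge1$. Whenever possible, we remove a set
of at most $2\tau$ nodes that either is a component of the remaining graph
$G$, or has at least $\tau$ nodes and at most two links to the rest of
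$G$. These steps cut at most $2N/\tau$ links in total, and they never
increase $x(G)$.

Suppose that $G$ is nonempty and no such step is possible. Then every
pendant tree has fewer than $\tau$ nodes, and no component is a tree. A
core node of core degree two has, together with its pendant tree, at most
$\tau$ nodes. A chain of such nodes has, together with its trees, fewer
than $\tau$ nodes, since otherwise an initial segment could be removed.
For the same reason no component is unicyclic. The kernel $K$ of $G$ is
thus a nonempty cubic graph, and each of its links stands for fewer than
$\tau$ nodes of $G$.

Take a set $A$ in $K$ as in Lemma 1, and add to it all tree components of
$K-A$. A tree with $m$ nodes sends $m+2$ links to the original set, which
has at most $|A|$ outgoing links. So the set at most doubles. Each such
tree raises $y=e(A)-|A|$ by $m+1$, so we still have $y\ge\gamma|A|$. Now
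cut the $|A|-2y$ outgoing chains at their ends in $A$, and remove the part
of $G$ that contains $A$. It has at most $3a\tau$ nodes. Because $K-A$ has
no tree component, $x(G)$ falls by exactly $|A|-y$, and
\begin{equation}
|A|-2y\le(1-\gamma)(|A|-y).
\end{equation}
The initial excess is $N/2$, so the whole process cuts at most
$(1-\gamma)N/2+2N/\tau$ links.

Choose $h=\lceil\ell_\alpha/2+2\log_2\ell_\alpha\rceil$ and
$\tau=\lceil w\ell_\alpha\rceil$. For fixed $w$, the modules have at most
$3a\tau=O(\ell_\alpha^2+\alpha N/\ell_\alpha)=o(\alpha N)$ nodes, and at
most $\frac N2[1-(1-5/w-o(1))/\ell_\alpha]$ links are cut. Since $w$ is
arbitrary, Theorem 2(a) follows.

\bigskip

{\it Random cubic graphs---} The matching bound is a first-moment
calculation, in the spirit of Ref.~\cite{gsa} and of isoperimetric bounds
for regular graphs \cite{iso}. We obtain the sharp constant by counting
the cores of all the modules together, through the cycle space.

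Fix $\eta>0$ and put $s=\alpha N$. Let $j$ be an integer with
$(1+\eta)N/(2\ell_\alpha)\le j\le N/2$, so that $j\ge s$ for large $N$. A
{\it pattern} is a set of half-links that contains all three half-links at
exactly $2j$ nodes, and zero or two at every other node. It is
{\it closed} if the pairing matches it to itself. The core of a subgraph
with excess $j$ is a closed pattern.

Closed patterns with the same $2j$ nodes of degree three differ by an even
subgraph. There are thus at most $2^{N/2+\kappa}$ of them, where $\kappa$
is the number of components of the cubic graph. Counting unions of
components gives
\begin{equation}
\E\,2^\kappa=\sum_{i\ \mathrm{even}}
\binom Ni\binom{3N/2}{3i/2}\Big/\binom{3N}{3i}\le N,
\end{equation}
because $\binom{3N}{3i}\ge\binom Ni\binom{3N/2}{3i/2}\binom{N/2}{i/2}$.
The expected number of closed patterns is therefore at most
$N2^{N/2}(\ee N/2j)^{2j}$.

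Condition on a given pattern being closed. By symmetry, its kernel is a
uniform pairing of $6j$ half-links. If all its components have at most $s$
nodes, they can be grouped into at most $3j/s$ classes of at most $2s$
nodes. There are at most $(3j/s)^{2j}$ assignments of nodes to classes. If
class $i$ has $2m_i\le6s$ half-links, the pairing respects the classes
with probability
\begin{equation}
\frac{\prod_i(2m_i-1)!!}{(6j-1)!!}\le
\frac{\prod_im_i^{m_i}}{(3j)!}\le\left(\frac{\ee s}{j}\right)^{3j}.
\end{equation}
Multiplying these bounds, a subgraph with excess $j$ and components of at
most $s$ nodes exists with probability at most
\begin{equation}
N2^{N/2}\left[\tfrac94\,\ee^5\alpha\,(N/j)^3\right]^j
\le N2^{N/2-(1-o(1))\ell_\alpha j}\le2^{-\eta N/2+o(N)} .
\end{equation}
Summing over $j$ proves the first claim of Theorem 2(b). The second
follows from Eq.~(\ref{e-euler}).

\bigskip

{\it Subcritical random graphs---} Consider an ER graph on $S'\le S$ nodes
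with $pS'=1-\delta<1$, and denote its components by $\CC$. Comparison with
a branching process, and a direct count of cycles, give
\begin{equation}
\E\sum|\CC|^2\le\frac S\delta,\qquad
\E\sum|\CC|^3\le\frac S{\delta^3},\qquad
\E(\text{number of cycles})\le\ln\frac1\delta .
\label{e-sub}
\end{equation}
The {\it cycle rank} $\beta$ of a graph is the number of links outside a
spanning forest. It is at most the number of cycles, and
$d_\CC=2(|\CC|-1+\beta(\CC))$.

Let $\lambda\to-\infty$. Janson and Luczak \cite{jl} proved that
$\sum|\CC|^2=(1+o(1))S/|\eps|$ whenever $\eps^3S\to-\infty$. Taking the
components as modules thus gives $\HH^*\le(2+o(1))/|\eps|$. Conversely,
splitting a component costs at least $1$. So a component with at most
$\sqrt S/2$ nodes contributes at least $2(|\CC|-1)^2/S$ to $\HH^*$. The
larger components contribute at most
$2S^{-1/2}\sum|\CC|^3=O_p(\lambda^{-2}S/|\eps|)$ to $\sum|\CC|^2$. Since
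also $\sum|\CC|=S=o(S/|\eps|)$, we get $\HH^*\ge(2-o(1))/|\eps|$. This
proves Theorem 1(a).

\bigskip

{\it Supercritical random graphs---} In this section $\lambda$ is positive
and bounded away from zero, and $\ell=\log_2(1/\eps)$. The giant component
$\CC_1$ has $(2+o(1))\eps S$ nodes \cite{jlr}. Given its nodes, the rest
is an ER graph with $\delta\sim\eps$, conditioned to have no larger
component. By Eq.~(\ref{e-sub}), this condition has probability $1-o(1)$.
The rest of the graph therefore has cycle rank $O_p(\ell)$ and contributes
$O_p(1/\eps)=O_p(\eps^3S/\lambda^4)$ to $\HH^*$.

For $\CC_1$ we use Theorem 2 of Ding, Kim, Lubetzky, and Peres
\cite{dklp}. It states that, if $\eps\to0$ and $\eps^3S\to\infty$, any
graph property that holds whp in the following model also holds whp for
$\CC_1$. Let $\mu<1$ solve $\mu\ee^{-\mu}=(1+\eps)\ee^{-1-\eps}$, so that
$\mu=1-\eps+O(\eps^2)$.
(i) Draw $\Lambda$ from a normal law with mean $1+\eps-\mu$ and variance
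$1/(\eps S)$. Give $S$ nodes independent Poisson$(\Lambda)$ degrees, and
keep those of degree at least three, conditioned on their degree sum being
even. Pair their half-links at random to form a kernel $K$.
(ii) Replace the links of $K$ by paths of independent geometric lengths
with mean $1/(1-\mu)$.
(iii) Attach to every node an independent Poisson$(\mu)$ Galton-Watson
tree. We work in this model.

Let $N$ be the number of kernel nodes of degree three, leaving one out if
necessary to make $N$ even. Since $\eps^3S=\lambda^4/\eps$, the
inequalities of Chebyshev and Markov show that whp
\begin{equation}
N=\tfrac43\eps^3S\,[1+O(\eps^{1/3})],
\label{e-N}
\end{equation}
and that the other kernel nodes carry at most $\eps^{1/2}N$ half-links.
Discard those nodes, and pair the half-links thus freed at random. By
symmetry, the result is a random cubic graph $K'$. It differs from $K$ in
$O(\eps^{1/2}N)$ links. The number of links of $\CC_1$ exceeds its number
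of nodes by $\frac N2[1+O(\eps^{1/2})]$, and its degrees sum to
$(4+o(1))\eps S$.

We first construct good partitions. The {\it cell} of a kernel node is its
tree. The cell of a kernel link consists of the interior nodes of its
path, with their trees. The size $Z$ of a tree has $\E Z=O(\eps^{-1})$ and
$\E Z^2=O(\eps^{-3})$, so the size of any cell has second moment
$O(\eps^{-4})$. The degrees in a cell sum to at most twice its size, plus
the kernel degree in the case of a node cell.

Take a partition of $K'$ into sets of at most $\alpha N$ nodes that cuts
$c'$ links. Put the cell of each node of $K'$ in the module of that node,
and the cell of each link common to $K$ and $K'$ in the module of one of
its ends. Make each remaining cell a module. Every module has
$O(\alpha N)$ cells, so the Cauchy-Schwarz inequality gives
$\E[\sum d_A^2\mid K,K']=O(\alpha N^2\eps^{-4}+\eps N^2)$. Hence
\begin{equation}
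\HH^*(\CC_1)\le c'+O(\eps^{1/2}N)+O_p(\alpha N/\eps).
\label{e-lift}
\end{equation}
If $\lambda\to\infty$, take a spanning tree of $K'$, which is connected
whp, and repeatedly cut off minimal pendant trees with at least
$\lceil\lambda\rceil$ nodes. Then $c'\le N/2+1+N/\lambda$ and
$\alpha/\eps=O(\lambda^{-3})$, so $\HH^*(\CC_1)\le(1+o(1))N/2$. If
$\lambda\ge\ln S$, take instead $\alpha=\eps\ell^{-3/2}$. Then
$\ell_\alpha\sim\ell$, and $\alpha N$ has order
$\lambda^4\ell^{-3/2}\gg\ell^2$. Theorem 2(a) and Eq.~(\ref{e-lift}) give
\begin{equation}
\HH^*(\CC_1)\le\frac N2\left[1-\frac{1-o(1)}{\ell}\right].
\label{e-upper}
\end{equation}

For the lower bound, we must exclude modules that keep many kernel links
but stay light by shedding the attached trees.

\medskip
\noindent{\bf Lemma 2.} {\it Fix $C>0$ and $\eta\ge0$. Whp, for every
partition of $\CC_1$ with $c\le CN$ and
$\sum d_A^2\le C\eps^{3+\eta}S^2$, the within-module graph $W$ has
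$x(W)\le(1+o(1))N/[2(1+\eta)\ell]$.}
\medskip

{\it Proof.} Call an attached tree {\it heavy} if it has at least
$k=\eps^{-2}\ell^{-10}$ nodes. For $i\le\eps^{-2}$, the probability
$\Pr(Z=i)=\ee^{-\mu i}(\mu i)^{i-1}/i!$ has order $i^{-3/2}$. So a tree is
heavy with probability at least of order $\eps\ell^5$. With probability
$1-O(\ell^{-2})$, the path of a kernel link has at least
$\eps^{-1}\ell^{-2}$ interior nodes, and then it carries on average at
least of order $\ell^3$ heavy trees. By Chebyshev's inequality, a link
cell has at most $\ell^2$ heavy trees with probability $O(\ell^{-2})$.
Call such links {\it thin}. Whp there are $o(N/\ell)$ of them.

Given a partition, the kernel links whose paths are uncut form a graph
with excess $x(W)$. Delete from it the links outside $K'$, the thin links,
and the at most $CN/\ell^2$ links whose cells contain more than $\ell^2$
cuts. Each surviving link has an uncut heavy tree, and so contributes at
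least $k$ to the degree sum of its module. If module $A$ has $m_A$
surviving links, then
\begin{equation}
\sum_Am_A^2\le k^{-2}\sum_Ad_A^2=O(\eps^{1+\eta}\ell^{20}N^2).
\end{equation}
Put $\alpha=\eps^{1+\eta}\ell^{22}$. The modules with $m_A>\alpha N/2$
hold $O(N/\ell^2)$ surviving links in total, and we delete these too. The
remaining links form a subgraph of $K'$ whose components have at most
$\alpha N$ nodes, and whose excess is at least $x(W)-o(N/\ell)$. Theorem
2(b) applies with $\ell_\alpha\sim(1+\eta)\ell$. \hfill$\square$
\medskip

Any partition of $\CC_1$ with $\HH=O(N)$ satisfies the hypotheses of
Lemma 2 with $\eta=0$. By Eq.~(\ref{e-euler}), it has
\begin{equation}
c\ge\frac N2\left[1-\frac{1+o(1)}{\ell}\right]+r_0 .
\label{e-lower}
\end{equation}
This matches the upper bounds. The rest of the graph contributes $o(N)$ if
$\lambda\to\infty$, and $o(N/\ell)$ if $\lambda\ge\ln S$. Both formulas of
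Theorem 1(c) now follow from Eqs.~(\ref{e-energy}) and (\ref{e-N}).

It remains to find $r^*$ for $\lambda\ge\ln S$. By Eq.~(\ref{e-energy}), a
partition that maximizes $\mathcal M$ has energy at most
$(1+O(\eps))\HH^*$, so its restriction to $\CC_1$ obeys the bound in
Eq.~(\ref{e-upper}). Thus $\sum d_A^2=O(\eps^3S^2)$, and $r^*$ is at least
of order $1/\eps$. If $r^*\ge\eps^{-1-\eta}$ for a fixed $\eta>0$, then
Lemma 2 gives Eq.~(\ref{e-lower}) with $(1+\eta)\ell$ in place of $\ell$,
which contradicts Eq.~(\ref{e-upper}). This completes the proof of Theorem
1(c).

\bigskip

{\it Random trees---} At the threshold the energy comes from tree
components with of order $\sqrt S$ nodes. Fix $R>1$. Let $T_k$ be a
uniform labeled tree on $k=y\sqrt S$ nodes, with $1/R\le y\le R$. We claim
that the limit $\psi$ in Eq.~(\ref{e-phi}) exists and that, uniformly in
this range,
\begin{equation}
\E\,\HH^*(T_k)=\psi(y)+o(1).
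\label{e-tree}
\end{equation}
Leaving the tree whole costs less than $2R^2$, so only partitions with
$c\le2R^2$ matter. Their connected modules have $d_A=2|A|+O(1)$, and hence
$\HH=c+2y^2\sum(|A|/k)^2+o(1)$.

Root the tree and sample $m$ independent uniform nodes. The sets formed by
a node and its descendants are nested or disjoint, so this family has
Vapnik-Chervonenkis dimension at most two. Let $\Delta$ be the largest
difference, over these sets, between the fraction of nodes and the
fraction of samples in the set. The uniform law of large numbers \cite{vc}
gives $\E\Delta\to0$ as $m\to\infty$, uniformly over trees. Each module is
one such set minus disjoint others. Replacing the fractions $|A|/k$ by
sample fractions therefore changes $\sum(|A|/k)^2$ by at most $4c\Delta$.

After this replacement, the minimum depends only on the subtree spanned by
the samples, with its unsampled nodes of degree two suppressed. For fixed
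$m$ and $k\to\infty$, this labeled shape converges in law to $B_m$
\cite{aldous}. Thus $\limsup_S\sup_y|\E\HH^*(T_k)-\psi_m(y)|$ tends to
zero as $m\to\infty$. It follows that the continuous functions $\psi_m$
converge uniformly on $[1/R,R]$, and that Eq.~(\ref{e-tree}) holds.

Next we show that
\begin{equation}
\psi(y)=2y^2\quad(y\le1),\qquad
2\sqrt2\,y-1\le\psi(y)\le3y-\tfrac89\quad(y\ge1).
\label{e-psi}
\end{equation}
The equality and the lower bound follow from $\sum q_i^2\ge1/(c+1)$. For
the upper bound, give each leaf of $B_m$ mass $y/m$, with $m$ large. While
the remaining mass exceeds $3/2$, cut off a minimal pendant tree of mass
$z\ge1/2$. Then $z\le1$, and the cut and the piece together cost
\begin{equation}
1+2z^2\le3z .
\label{e-piece}
\end{equation}
The last piece has mass $1/2<z\le3/2$. If $z\le1$, it costs
$2z^2\le3z-1$. Otherwise one more cut divides it in proportions between
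$1/3$ and $2/3$, at a cost of at most $1+\frac{10}9z^2\le3z-\frac89$. This
proves Eq.~(\ref{e-psi}). Integrating, we see that $\Phi$ is finite and
that
\begin{equation}
7.17<\sqrt{\frac2\pi}\left(\frac{10}3+4\sqrt2\right)\le\Phi(0)
\le\sqrt{\frac2\pi}\;\frac{254}{27}<7.51 .
\end{equation}

\bigskip

{\it Critical random graphs---} Let $\lambda\to\lambda_0$. We call a
component {\it small}, {\it medium}, or {\it large} according to whether
its size is below, inside, or above the interval $[\sqrt S/R,R\sqrt S]$.
We take $S\to\infty$ first and $R\to\infty$ afterwards.

For medium $k$, the expected number of tree components with $k$ nodes is
\begin{equation}
\binom Sk k^{k-2}p^{k-1}(1-p)^{k(S-k)+\binom k2-k+1}
=(1+o(1))\frac{S\,\ee^{-k\eps^2/2}}{\sqrt{2\pi}\,k^{5/2}} .
\end{equation}
For ordered pairs of distinct tree components with medium sizes $k$ and
$k'$, the product of the two expectations is multiplied by
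$(1-p)^{-kk'}\binom{S-k}{k'}/\binom S{k'}=1+o(1)$. Given their node sets,
the trees are independent and uniform, and their energies are bounded by
$2R^2$. Chebyshev's inequality and Eq.~(\ref{e-tree}) give, in
probability,
\begin{equation}
S^{-1/4}\sum_{\text{medium trees }T}\HH^*(T)\longrightarrow
\frac1{\sqrt{2\pi}}\int_{1/R}^R\frac{\psi(y)}{y^{5/2}}\,
\ee^{-\lambda_0^2y/2}\,dy .
\label{e-medium}
\end{equation}
The right side increases to $\Phi(\lambda_0)/2$ as $R\to\infty$. This
proves the lower bound in Eq.~(\ref{e-window}) for $\lambda_0\le0$.

For $\lambda_0>0$ we add the energy of the giant component, for which
$N\sim\frac43\lambda_0^3S^{1/4}$. It suffices to consider partitions of
$\CC_1$ into $r$ connected modules with $\HH=O(N)$. For each fixed $g$,
the expected number of cycles of length at most $g$ in $K'$ is bounded. So
any family of disjoint cycles in $K'$, and hence in $K$, has $o(N)$
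members, and $r_0=r-o(N)$. Equation (\ref{e-lower}) and the Cauchy-Schwarz
inequality yield
\begin{equation}
\HH\ge\frac N2-o(N)+r+\frac{[(4+o(1))\eps S]^2}{2Sr}
\ge\left[\tfrac23\lambda_0^3+4\sqrt2\,\lambda_0-o(1)\right]S^{1/4}.
\end{equation}
The optimization over $r$ is the one that Ref.~\cite{gsa} performs for a
chain. Together with Eq.~(\ref{e-medium}), this proves the lower bound for
all $\lambda_0$.

For the upper bound, we partition the medium trees optimally and reduce
every other component to a spanning tree. The number of links deleted in
this reduction is the cycle rank of the graph, which is
$[\frac23\lambda_+^3+o(1)]S^{1/4}$. For $\lambda_0>0$ this follows from
the supercritical estimates above, and for $\lambda_0\le0$ it follows by
monotonicity in $p$. The same estimates show that only $o(S^{1/4})$ medium
components contain a cycle. For now, we charge $1$ for each deleted link
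and $2|A|^2/S$ for each module.

Let $\pi(k)$ be the probability that a given node lies in a component with
at least $k$ nodes. We compare with the Binomial$(S,p)$ branching process.
It survives with probability $(2+o(1))\max(\eps,0)$, and it has exactly
$i$ nodes with probability
$i^{-1}\Pr[\mathrm{Bin}(iS,p)=i-1]=O(i^{-3/2})$. Hence
\begin{equation}
\pi(k)\le(2\lambda_++o(1))S^{-1/4}+O(k^{-1/2}).
\label{e-tail}
\end{equation}
We keep whole the small components and the medium components with cycles.
The expected charge of the former is at most
$2\sum_{k\le\sqrt S/R}\pi(k)=O(R^{-1/2}S^{1/4})$, and the charge of the
latter is $o(S^{1/4})$. The number $V$ of nodes in large components has
mean at most $[2\lambda_++O(R^{-1/2})+o(1)]S^{3/4}$. Also,
$V\ge(2\lambda_+-o(1))S^{3/4}$ because of the giant component. By Markov's
inequality, with probability $1-O(R^{-1/4})-o(1)$ the small components are
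charged at most $R^{-1/4}S^{1/4}$, and
\begin{equation}
V\le(2\lambda_++R^{-1/4})S^{3/4}.
\label{e-V}
\end{equation}

To cut the large components, we show that they branch essentially like
cubic trees. Put $\sigma=\sqrt S/\ln^2S$. Call a node {\it bad} if it has
four neighbors in four disjoint connected sets, each of which avoids the
node and has at least $\sigma$ nodes. The probability that increasing
events occur on disjoint sets of links is at most the product of their
probabilities \cite{bk}. The expected number of bad nodes is therefore at
most $S[pS\,\pi(\sigma)]^4=O(\ln^4S)$. Whp all degrees are at most
$\ln S$, so we can isolate the bad nodes of the large components by
deleting at most $\ln^6S$ links. This leaves at most
$V/(R\sqrt S)+\ln^6S$ trees in place of the large components.

While one of these trees has more than $2\sqrt S$ nodes, cut off a minimal
pendant tree with at least $\sqrt S/2$ nodes. At its root, the branches
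with fewer than $\sigma$ nodes have total size $o(\sqrt S)$, and there are
at most three other branches. If three of them lay inside the pendant
tree, minimality would bound the size of the whole tree by
$(3/2+o(1))\sqrt S$. So at most two do, and the piece has $z\sqrt S$ nodes
with $1/2\le z\le1+o(1)$. By Eq.~(\ref{e-piece}), it is charged at most
$(3+o(1))z$, including the cut. The last piece of each tree has $z\le2$
and is charged $2z^2\le3z+2$. Apart from the reduction to spanning trees,
the large components are thus charged at most
\begin{equation}
\left(3+\frac2R+o(1)\right)\frac V{\sqrt S}+3\ln^6S
\le\left[6\lambda_++O(R^{-1/4})+o(1)\right]S^{1/4}.
\end{equation}

Finally, we compare the charges with the energy. Each $d_A$ is at most
$2|A|$ plus the number of deleted half-links in $A$. These numbers sum to
$O(S^{1/4})$, while $\sum|A|^2=O(S^{5/4})$. The triangle inequality gives
$\sum d_A^2\le4\sum|A|^2+O(S^{7/8})$, so the energy exceeds the charges by
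at most $o(1)$. Adding Eq.~(\ref{e-medium}) and letting $R\to\infty$, we
obtain
\begin{equation}
S^{-1/4}\HH^*\le\tfrac12\Phi(\lambda_0)+\tfrac23\lambda_+^3
+6\lambda_++o(1).
\end{equation}
By Eq.~(\ref{e-energy}), this completes the proof of Theorem 1(b).

\bigskip

{\it Conclusions---} As $\eps\to0$, the deficit $1-M$ is governed by three
different features of a random graph. Below the window it measures the
mean component size. At the threshold it comes from about $S^{1/4}$ trees
with about $\sqrt S$ nodes each. The largest components, whose size is of
order $S^{2/3}$, are negligible there, and so the picture of a single
chain gives the wrong exponent. Above the window the deficit counts the
independent cycles of the giant component. In particular, neither bound in
Eq.~(\ref{e-known}) has the right order. Since Eq.~(\ref{e-super}) holds
however slowly $\eps$ tends to zero, a diagonal argument shows that it
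also holds when $S\to\infty$ first and $\eps\downarrow0$ afterwards.

The logarithmic term bears on the proposal of Ref.~\cite{gsa} that the
modularity of random graphs comes from fluctuations. The gain over tree
partitions requires no randomness in the wiring of the kernel. Under the
hypotheses of Theorem 2, every cubic graph allows it, and a random one
allows asymptotically no more.

Two questions remain open. For $0<\lambda_0<\infty$ our upper and lower
bounds on $S^{3/4}(1-M)$ differ by a factor of less than $1.07$, but we
have not proved that a limit exists. For $1\ll\lambda<\ln S$ we have found
only the leading term.

\end{document}
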